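# Approximating Stackelberg Vertex Cover on minor-free bipartite graphs using split and join

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stackelberg Vertex Cover, a leader prices some vertices of a graph whose other vertices have fixed weights. A single follower then buys a cheapest vertex cover, and the leader collects the prices of her vertices in it. On bipartite graphs the problem is APX-hard and has a 2-approximation. Scheder and Tantow recently solved it in pseudopolynomial time on bipartite graphs of bounded treewidth.

We give a deterministic $(1-\varepsilon)$-approximation for **all bipartite graphs without a $K_h$ minor**, with arbitrary nonnegative rational weights. It runs in time $2^{\mathrm{poly}(h,\log n,1/\varepsilon)}$ times a polynomial in the input length. Hence the bipartite members of a minor-closed class admit a quasi-polynomial approximation scheme exactly when the class omits some graph, unless NP has quasi-polynomial algorithms. We also show that exact optimization is NP-hard on planar bipartite graphs with unit weights.

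The main tool is an approximate Split-Join lemma for separators of unbounded size. For fixed $h$ and $\varepsilon$, polylogarithmically many bits describe both the commitments on the separator and the division of its weights.

## 1 Introduction

Stackelberg pricing models a seller who knows how her customer will react. The seller, called the *leader*, owns some items and competes with other items whose prices are fixed. Once she has announced her prices, a *follower* buys a cheapest solution to a combinatorial problem. The leader wants to maximize the amount spent on her items.

Labbé, Marcotte and Savard [18] introduced this model for shortest paths. Cardinal et al. studied it for spanning trees, first in general [9] and then on planar graphs and graphs of bounded treewidth [10]. Briest, Hoefer and Krysta [8] proved that a single uniform price always gives a logarithmic approximation. For many NP-hard follower problems, pricing is $\Sigma_2^p$-complete, as shown by Grüne, Henke, Rotenberg and Wulf [16].

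### 1.1 Problem description

The input is a bipartite graph $G$ with vertex set $P\,\dot\cup\,F$ and weights $w:F\to\mathbb Q_{\ge0}$. The set $P$ of *priceable* vertices is independent, since otherwise the revenue is unbounded. The leader chooses $p:P\to\mathbb R_{\ge0}\cup\{\infty\}$. The follower buys a vertex cover $X$ of minimum cost, breaking ties in the leader's favor. Her revenue is $p(X\cap P)$, and $\mathrm{opt}$ denotes its maximum.

The problem is due to Briest, Hoefer and Krysta [8]. They solved it when $P$ lies in one color class (see also [6]) and derived a 2-approximation. Jungnitsch, Peis and Schröder [17] proved APX-hardness. Eickhoff, Kauther and Peis [13] gave a linear-time algorithm for paths.

The closest work to ours is by Scheder and Tantow [21]. Their Split-Join lemma cuts an instance at a separator. One fixes which separator vertices the follower buys, which they call a *commitment*, and divides the weight of each separator vertex between the parts. Trying all choices gives a pseudopolynomial algorithm for bounded treewidth. The number of choices is exponential in the size of the separator. Even for planar bipartite graphs, we know of no published guarantee better than 2 in quasi-polynomial time.

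### 1.2 Results and ideas

**Theorem 1.** *There is a deterministic algorithm that, given $h\ge3$, $\varepsilon\in(0,1)$ and an instance on an $n$-vertex bipartite graph without a $K_h$ minor, computes prices of revenue at least $(1-\varepsilon)\,\mathrm{opt}$. Its running time is $2^{\mathrm{poly}(h,\log n,1/\varepsilon)}$ times a polynomial in the input length.*

The proof uses no embedding and no graph minor structure theorem. The running time remains quasi-polynomial when $h$ and $1/\varepsilon$ are polylogarithmic in $n$.

**Theorem 2.** *Stackelberg Vertex Cover is NP-hard on planar bipartite graphs in which every fixed weight is 1.*

Unless P = NP, this rules out both a pseudopolynomial algorithm and an FPTAS in the setting of Theorem 1. Combining Theorem 1 with the APX-hardness result of [17] gives a classification.

**Corollary 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, and let $\mathcal G$ be a minor-closed class. Stackelberg Vertex Cover has a quasi-polynomial approximation scheme on the bipartite graphs in $\mathcal G$ if and only if $\mathcal G$ is not the class of all graphs.*

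**Why small separators are not enough.** Pricing problems with local customers can be treated by Baker's layering technique [7, 11]. Our follower is not local. Replace an edge by a path of length three whose two inner vertices have the same weight, larger than $w(F)$. This changes the revenue of no pricing scheme. Repeating it makes the separators of any instance tiny compared with its size. A region that earns nothing can thus carry constraints on which all the revenue depends.

**Guessing the commitments.** Along a path, a vertex cover alternates except at edges that it covers twice. Since the follower's cover is nearly optimal, such edges have small total dual weight. We use the excluded minor to construct a random separator of two parts. The first consists of paths with few doubly covered edges, which we guess. On the second we change the cover to a canonical one at small expected cost (Section 3).

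**Guessing the division of the weights.** The optimal dual solution differs from a known one by alternating paths of small total value. These paths may cross the separator arbitrarily often, so we cannot simply round the amounts crossing it. Instead, a linear program proposes a dual solution, and we guess a sample of the places where the paths correcting it end. After polylogarithmically many rounds, the average proposal passes a fixed list of linear tests. Passing these tests suffices, because every obstruction to dual feasibility is itself a vertex cover and can be made canonical in the same way (Section 4).

## 2 Definitions and Tools

Throughout, $\|\cdot\|$ is the $\ell_1$-norm, and $b|_U$ is the vector $b$ with all entries outside $U$ set to zero. A *cover* is a vertex cover.

### 2.1 Covers and loads

Let $H=(V,E)$ be bipartite. The *load* of $y\in\mathbb R^E$ is the vector $b_y$ with $b_y(v)=\sum_{e\ni v}y(e)$. A *weighting* is a nonnegative $y$.

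A *fractional cover* is a vector $x\in[-\frac12,\frac12]^V$ with $d_x(uv):=x_u+x_v\ge0$ on every edge. We identify a cover $X$ with the vector $x$ that is $\frac12$ on $X$ and $-\frac12$ elsewhere, and likewise $Z$ with $z$. Let $D(X)$ be the set of edges with both ends in $X$. Then

$$\langle x,b_y\rangle=\sum_{e}y(e)\,d_x(e),\qquad\text{which equals } y(D(X))\text{ for a cover }X.\tag{1}$$

**Lemma 4.** *Let $b\in\mathbb R^V$ and $\gamma\ge0$. If $\langle z,b\rangle\ge-\gamma$ for every cover $Z$, then some weighting $y$ satisfies $\|b_y-b\|\le2\gamma$.*

*Proof.* By LP duality, $\min_{y\ge0}\|b_y-b\|$ is the maximum of $-2\langle z,b\rangle$ over fractional covers. As $H$ is bipartite, a cover attains this maximum. ∎

**Lemma 5.** *Let $f,y$ be weightings, let $\Pi\subseteq V$, and let $Q$ be a component of $H-\Pi$. There is $g_Q\in\mathbb R^E$, supported on the edges with an end in $Q$, such that:*

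1. *$g_Q(e)$ lies between $0$ and $y(e)-f(e)$ for every edge $e$;*
2. *the load of $g_Q$ equals $b_y-b_f$ on $Q$;*
3. *its load outside $Q$ has norm at most $\|(b_y-b_f)|_Q\|$, and $g_Q=0$ if $b_y=b_f$ on $Q$.*

*Proof.* Direct all edges from one color class to the other. Up to sign, loads are then net outflows. Restrict the flow $y-f$ to the edges with an end in $Q$, and decompose it without cancellation into cycles and paths from sources to sinks. Let $g_Q$ be the sum of the paths with an end in $Q$. Their total value is at most $\|(b_y-b_f)|_Q\|$, and each has at most one end outside $Q$. ∎

### 2.2 An objective that tolerates errors

Let $\Delta$ be the increase in the follower's minimum cost when all prices rise from $0$ to $\infty$. Let $y_0$ be an optimal solution of the dual vertex cover LP of $G$ at prices $0$.

From now on, $H$ is $G$ with a new leaf $v'$ attached to every $v\in F$, and $n=|V(H)|$. This graph is bipartite and has no $K_h$ minor. The edge $vv'$ will hold the slack of the dual constraint at $v$. Put $\lambda=1/\varepsilon$. For $\sigma=\pm\frac12$ and $t\in\mathbb R$, define $\kappa$ and $\varphi$ as follows.

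| vertex | $\kappa$ | $\varphi(\sigma,t)$ |
|---|---|---|
| $v\in P$ | $0$ | $(\sigma+\frac12)t$ |
| $v\in F$ | $w(v)$ | $-\lambda\lvert t\rvert$ |
| leaf $v'$ | $w(v)-b_{y_0}(v)$ | $0$ |

Set $\psi_v(\sigma,t)=\varphi_v(\sigma,t)-\lambda\sigma(\kappa_v+t)$. As a function of $t$, this is concave, piecewise linear and $2\lambda$-Lipschitz, with $\psi_v(\sigma,0)=-\lambda\sigma\kappa_v$.

Let $X$ be a cover of $H$ containing all new leaves, let $y$ be a weighting, and put $q=b_y-\kappa$. Using (1), define

$$\Psi(X,y):=\sum_{v}\psi_v(x_v,q_v)=b_y(X\cap P)-\lambda\big(\|q|_F\|+y(D(X))\big).$$

Part 1 of the next lemma uses a discounting trick attributed to Nisan [12]. Part 3 is the single-price bound of [8].

**Lemma 6.**

1. *From any such $(X,y)$ we can compute prices of revenue at least $(1-\varepsilon)\Psi(X,y)$.*
2. *Some such $(X,y)$ has $\Psi(X,y)=\mathrm{opt}$ and $\|q\|+y(D(X))\le2\Delta$.*
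3. *$\Delta\le(1+\ln n)\,\mathrm{opt}$.*

*Proof.* For Part 1, let $p=b_y$ on $X\cap P$ and $p=\infty$ on the rest of $P$. Under $p$, the cover $X\cap V(G)$ costs $y(E(G))+y(D(X))-q(X\cap F)$. Any cover $Y$ of $G$ costs at least $y(E(G))-q(Y\cap F)$. So $X\cap V(G)$ is within $\gamma=\|q|_F\|+y(D(X))$ of the minimum cost.

Announce the prices $(1-\varepsilon)p$ and let $Y$ be the follower's answer. Comparing the costs of the two covers under both price vectors gives $\varepsilon\,p(Y\cap P)\ge\varepsilon\,p(X\cap P)-\gamma$. Hence $p(Y\cap P)\ge\Psi(X,y)$.

For Part 2, take optimal prices, raise those of unsold vertices to $\infty$, and let $X$ be the follower's cover together with the new leaves. Augmenting paths turn $y_0$ into an optimal dual solution $y$ for these prices without decreasing any load. The loads increase by at most $2\Delta$ in total. Put the slack at each $v\in F$ on $vv'$. Then $q|_F=0$ and $\|q\|\le2\Delta$. Complementary slackness gives $y(D(X))=0$ and $b_y(X\cap P)=\mathrm{opt}$.

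For Part 3, give all of $P$ the price $t$. The follower's cost is concave and piecewise linear in $t$, and its slope is the number $k(t)$ of priceable vertices bought. We have $k(t)\le\min\{n,\mathrm{opt}/t\}$, and $k(t)=0$ for $t>\mathrm{opt}$. Integrating over $t$ proves the bound. ∎

### 2.3 Commitments and splitting lemmas

A *commitment* $C$ prescribes, for some vertices, whether they belong to the cover. An *instance* is a triple $I=(A,a,C)$ of *active* vertices $A\subseteq V$, *targets* $a\in\mathbb Q^V$, and a commitment respected by some cover. All instances live on the whole graph $H$.

A *solution* consists of a cover $X$ respecting $C$ and a weighting $y$. Its *excess* is $q=b_y-a$. Its *value* and its *mass* are, respectively,

$$\Psi_I(X,y)=\sum_{v\in A}\psi_v(x_v,q_v)-2\lambda\|q|_{V\setminus A}\|\qquad\text{and}\qquad\|q\|+y(D(X)).$$

Let $A^\circ$ be the set of uncommitted active vertices. We call $I$ *$\theta$-regular* if $a=\theta\kappa$ on $A^\circ$ and every neighbor of $A^\circ$ is committed or lies in $A^\circ$. The *initial instance* has $A=V$ and $a=\kappa$, and commits the new leaves to the cover. It is 1-regular, and its objective is $\Psi$.

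A *split* of $I$ consists of:

- a partition $V=V_1\,\dot\cup\,V_2$ and a set $S$ such that no edge joins $V_1\setminus S$ to $V_2\setminus S$;
- an extension $C'$ of $C$ that commits all of $S$ and is respected by some cover;
- a decomposition $a=a^1+a^2$.

Its *parts* are the instances $I_i=(A\cap V_i,a^i,C')$.

**Lemma 7 (Join).** *Given solutions $(X^i,y^i)$ of the two parts, let $X$ agree with $X^i$ on $V_i$. Then $(X,y^1+y^2)$ is a solution of $I$ whose value is at least the sum of their values.*

*Proof.* The two covers agree on $S$, and every edge between $V_1$ and $V_2$ has an end in $S$. So $X$ is a cover. The excesses add up. For $v\in A\cap V_1$, the Lipschitz bound gives $\psi_v(x_v,q^1_v+q^2_v)\ge\psi_v(x_v,q^1_v)-2\lambda|q^2_v|$, and the case $v\in A\cap V_2$ is symmetric. For inactive vertices use the triangle inequality. ∎

Fix $\delta\le\frac14$ with $1/\delta$ an integer. A list is *short* if it has $2^{\mathrm{poly}(h,\log n,1/\delta)}$ entries. A computation is *fast* if its running time is such a bound times a polynomial in the bit length of its input.

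**Lemma 8 (Approximate split).** *Given an instance $I$ with $|A|\ge2$ and a number $M>0$, a fast computation produces a short list of splits, each with $|A\cap V_i|\ge|A|/512$ for $i=1,2$, such that the following holds.*

*Suppose $I$ is $\theta$-regular with $\theta\ge\frac12$, and $(X,y^*)$ is a solution of mass $m\le M$. Then some listed split has $(1-\delta)\theta$-regular parts with solutions of total mass at most $m+80\delta M$ and total value at least $\Psi_I(X,y^*)-80\lambda\delta M$.*

Sections 3 and 4 prove this lemma.

## 3 Separators with few commitments

### 3.1 Two lemmas on distances

The next lemma is our only use of the excluded minor. Its proof adapts the clique-minor argument of Alon, Seymour and Thomas [3] and the cop decompositions of [2]. It is a local relative of the path separators of Abraham and Gavoille [1].

**Lemma 9.** *Given nonnegative edge lengths on $H$, a set $A\subseteq V$ and $L>0$, we can find in polynomial time at most $h^2$ paths, each of length at most $5L$, whose vertex set $N$ has the following property. Every ball of radius $L$ in $H-N$ contains at most half of $A$.*

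*Proof.* Start with $H_1=H$. A *center* of $H_j$ is a vertex whose ball of radius $L$ in $H_j$ contains more than half of $A$. Two such balls intersect, so any two centers are within distance $2L$.

As long as $H_j$ has a center $v_j$, we construct a connected set $T_j$ and put $H_{j+1}=H_j-T_j$. Call an earlier set $T_i$ *close at step $j$* if it has a neighbor in $H_j$ whose distance in $H_j$ from some center of $H_j$ is at most $3L$. Let $T_j$ consist of $v_j$ and, for every close $T_i$, a path in $H_j$ of length at most $5L$ from $v_j$ to such a neighbor.

Deleting vertices creates no new centers and shortens no distances. A set that is close at step $j$ was therefore close at every step since its creation. It follows that $T_j$ and the sets close at step $j$ are disjoint, connected and pairwise adjacent. There are fewer than $h$ of them, and so every $T_j$ consists of at most $h$ paths.

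Let $j$ be the last step, and let $N$ be the union of $T_j$ and the sets close at step $j$. If there was no step, take $N=\emptyset$.

Suppose a ball $B$ of radius $L$ in $H-N$ contains more than half of $A$. Since $H_{j+1}$ has no center, $B$ meets some $T_i$ with $i<j$. It also contains a vertex $u$ of the ball of radius $L$ around $v_j$ in $H_j$. Take a walk of length at most $2L$ inside $B$ from $u$ to $T_i$. Its first vertex outside $H_j$ belongs to a set that is close at step $j$. This contradicts $B\cap N=\emptyset$. ∎

We also need ball growing, as in Leighton and Rao [19]. Put $\ell=\lceil\ln n\rceil$. Distances may be zero or infinite.

**Lemma 10.** *Let $A$ be a pseudometric space with at most $n$ points, and let $\gamma\le\frac12$ with $1/\gamma$ an integer. Suppose no ball of radius $r$ has more than $(1-\gamma)|A|$ points. Then we can find in polynomial time two subsets, each of size at least $\gamma|A|/4$, at distance more than $\rho=\gamma r/(4\ell)$.*

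*Proof.* Pick a remaining point. Take the least $j\ge0$ such that its ball of radius $(j+1)\rho$ has at most $1+\gamma/2$ times as many remaining points as its ball of radius $j\rho$. Then $j<4\ell/\gamma$. Record the remaining points of the smaller ball as a *core*, delete the larger ball, and repeat.

The cores are more than $\rho$ apart. Together they contain at least $(1-\gamma/2)|A|$ points, and each has at most $(1-\gamma)|A|$. If a core has at least $\gamma|A|/4$ points, use it as the first set. Otherwise collect cores until this size is reached. In both cases the other cores form the second set. ∎

### 3.2 Making a cover canonical

Fix a weighting $c$ and a number $M>0$, and put $R=5M/\delta$. A cover or fractional cover $z$ is *light* if $\langle z,b_c\rangle\le R$.

Given $s:V\to\mathbb R$ and $\Gamma\subseteq V$, call a set $S$ *fine* if $\Gamma\subseteq S$ and $s$ varies by less than 1 on each component of $H-S$.

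**Lemma 11 (Commitment lemma).** *Given $A\subseteq V$ with $|A|\ge2$, a fast computation finds $s$ and $\Gamma$ with the following properties.*

1. *$|s(u)-s(v)|<1$ for every edge $uv$ of $H-\Gamma$.*
2. *At least $|A|/512$ vertices of $A$ have $s=0$, and at least $|A|/512$ have $s\ge20/\delta$.*
3. *For any commitment $C$, a fast computation gives a short list $\mathcal L(C)$ of pairs $(S,\hat Z\cap S)$, with $S$ fine and $\hat Z$ a cover respecting $C$, such that the following holds. Let $Z$ be a light cover respecting $C$, let $y$ be a weighting with $\|b_y-b_c\|\le R$, and let $\rho\in\mathbb R^V$ with $\|\rho\|\le R$. Then there are a set $S$ and a cover $Z'$ respecting $C$ with $(S,Z'\cap S)\in\mathcal L(C)$ and*
$$y\big(D(Z')\setminus D(Z)\big)+\|\rho|_{Z\triangle Z'}\|\le\delta M.\tag{2}$$

*Proof.* Set

$$\omega=\frac{\delta}{20\cdot2^{16}\ell},\quad k=\Big\lceil\frac2\omega\ln(10n^2)\Big\rceil,\quad\Lambda=\frac{1000k}{\delta^2},\quad L=8\ell\Lambda,\quad B=5h^2L+1.$$

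**A separator for each fractional cover.** For a light fractional cover $\xi$, apply Lemma 9 with lengths $d_\xi$. This gives paths with vertex set $N_\xi$. Measure distances in $H-N_\xi$, treating the vertices of $N_\xi$ as isolated points. Lemma 10 with $\gamma=\frac12$ gives $A_1,A_2\subseteq A$, each of size at least $|A|/8$, at distance more than $\Lambda$.

Let $t_\xi(v)=\min\{\Lambda,\mathrm{dist}(v,A_1)\}$. On every edge $uv$ of $H-N_\xi$,

$$|t_\xi(u)-t_\xi(v)|\le\xi_u+\xi_v\le1.\tag{3}$$

For $\alpha\in(0,\Lambda)$ put $S(\xi,\alpha)=N_\xi\cup\{v:|t_\xi(v)-\alpha|\le1\}$. By (3), no component of $H-S(\xi,\alpha)$ meets both $A_1$ and $A_2$.

**A distribution that suits all light covers.** Let $\mathrm{len}_\xi(z)$ be the total $d_z$-length of the paths chosen for $\xi$. It is linear in $z$, has polynomially bounded integer coefficients, and satisfies $\mathrm{len}_\xi(\xi)<B$.

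Consider the system that asks for a light fractional cover $z$ with $\mathrm{len}_\xi(z)\ge B$ for all light $\xi$. Every candidate violates its own inequality. So the system is infeasible, and we have a separation oracle for it. As in [20], we run the ellipsoid method on this infeasible system. In polynomial time it returns polynomially many inequalities that are already infeasible [15, Chapter 6].

By the minimax theorem, a linear program then yields a distribution on the corresponding $\xi$ such that

$$\mathbb E\,[\mathrm{len}_\xi(z)]\le B\quad\text{for every light }z.\tag{4}$$

By Carathéodory's theorem we may take its support to have size at most $n+1$. A *sample* is $S(\xi,\alpha)$, with $\xi$ drawn from this distribution and $\alpha$ independent and uniform in $(0,\Lambda)$.

**Defining $s$ and $\Gamma$.** For $u\ne v$, let $\mathrm{sep}(u,v)$ be the probability that no component of $H-S(\xi,\alpha)$ contains both vertices. This is a pseudometric, and we can compute it exactly. Its average over $A\times A$ is at least $2/8^2=1/32$.

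No ball of radius $1/128$ contains more than a $127/128$ fraction of $A$, because the average would then be less than $2/128+2/128$. Lemma 10 therefore gives two subsets of $A$, each of size at least $|A|/512$, at distance more than $1/(2^{16}\ell)$.

Let $s(v)$ be the sep-distance from $v$ to the first subset, divided by $\omega$. This gives Property 2. Let $\Gamma$ consist of the vertices that lie in a sample with probability at least $\omega/2$. An edge $uv$ of $H-\Gamma$ has $\mathrm{sep}(u,v)<\omega$, which gives Property 1.

Let $S$ be the union of $k$ independent samples $S(\xi^j,\alpha_j)$. Each sample contains a given vertex of $\Gamma$ with probability at least $\omega/2$. It separates a given pair with $|s(u)-s(v)|\ge1$ with probability at least $\omega$. So $S$ is fine with probability at least $1-n^2e^{-k\omega/2}\ge0.9$.

**The list.** Given $Z$, let $\hat Z$ minimize $c(D(\hat Z))$ among the covers that respect $C$ and agree with $Z$ on all sets $N_{\xi^j}$. Break ties by a fixed rule. By (1), this is a minimum weight vertex cover problem in a bipartite graph. The cover $\hat Z$ is light because $Z$ is a candidate, and it does not depend on the $\alpha_j$.

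On a path, $Z$ is determined by its value at one end and its doubly covered edges. By (4) and Markov's inequality, with probability at least $0.9$ the sampled paths contain at most $10kB$ such edges. There are at most $kh^2$ paths, and each $\xi$ gives $O(n)$ different samples.

Enumerate all these choices, compute $\hat Z$ whenever it exists, and list $(S,\hat Z\cap S)$ whenever $S$ is fine. This list $\mathcal L(C)$ is short and does not depend on $Z$.

**Changing the cover.** For the $j$-th sample write $\xi,t,\alpha$ for its data, and set

$$W_j=\{v\in Z\setminus\hat Z:|t(v)-\alpha|+\xi_v\le2\}\ \cup\ \{v\in\hat Z\setminus Z:|t(v)-\alpha|-\xi_v\le2\}.$$

Let $Z'=Z\triangle\bigcup_jW_j$. It respects $C$ and agrees with $\hat Z$ on $S$. Since $Z\triangle\hat Z$ avoids every $N_{\xi^j}$, inequality (3) applies to all edges inside it.

To see that $Z'$ is a cover, let $v\in W_j\cap Z$ be a removed vertex and let $u$ be a neighbor of $v$. Then $u\in\hat Z$. If $u\in Z$, it stays in the cover. Otherwise (3) gives $|t(u)-\alpha|-\xi_u\le|t(v)-\alpha|+\xi_v\le2$, so $u$ is added.

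Now condition on $\xi^1,\dots,\xi^k$. Each vertex lies in $W_j$ with probability at most $5/\Lambda$. For every edge of $D(Z')\setminus D(Z)$ there is a $j$ such that its ends satisfy $v\in W_j\setminus Z$ and $u\in Z\setminus W_j$. We bound the probability of this event for a fixed edge and a fixed $j$.

- If $u\in\hat Z$, then $uv\in D(\hat Z)$, and the probability is at most $5/\Lambda$.
- If $u\notin\hat Z$, then (3) gives $2-2\xi_u-\xi_v<|t(v)-\alpha|\le2+\xi_v$. This has probability at most $4d_\xi(uv)/\Lambda$.

Both $\hat z$ and $\xi$ are light, so $\langle\hat z,b_y\rangle$ and $\langle\xi,b_y\rangle$ are at most $3R/2$. By (1), the left side of (2) has expectation at most

$$\frac k\Lambda\Big(9\cdot\frac{3R}2+5R\Big)<\frac{\delta M}{10}.$$

Thus (2) holds with probability at least $0.9$. With probability at least $0.7$, the set $S$ is fine, the pair is listed, and (2) holds. ∎

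## 4 Splitting the targets

We now prove Lemma 8. To *guess* something means to try all possibilities.

Use linear programming to find a weighting $c$ with $\|b_c-a\|\le M$. If there is none, then no solution has mass at most $M$, and we return the empty list. Otherwise obtain $s$ and $\Gamma$ from Lemma 11. For the analysis, fix the solution $(X,y^*)$ and write $q^*$ for its excess.

### 4.1 A zone with little excess

For $0\le j<1/\delta$, the sets $\{v\notin\Gamma:20j<s(v)<20j+20\}$ are disjoint. Guess one of them, called $U$, with

$$\|q^*|_U\|+\|(b_c-a)|_U\|\le2\delta M.$$

Subtract $20j+10$ from $s$, so that $U=\{v\notin\Gamma:|s(v)|<10\}$.

Apply Lemma 5 to move $y^*$ toward $c$ on all components of $H[U]$. This gives a weighting $y$ with $b_y=b_c$ on $U$. Writing $q=b_y-a$, we have

$$\|q-q^*\|\le4\delta M,\qquad\|q\|\le2M,\qquad\|q|_U\|\le2\delta M,\qquad\|b_y-b_c\|\le3M.\tag{5}$$

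The weighting $y$ is used only in the analysis.

### 4.2 Committing the separator

The cover $X$ is light, since $\langle x,b_c\rangle\le y^*(D(X))+M\le2M$. Lemma 11 gives a cover $X'$ respecting $C$ and a pair $(S,X'\cap S)\in\mathcal L(C)$ with

$$y^*\big(D(X')\setminus D(X)\big)+\|q^*|_{X\triangle X'}\|\le\delta M.\tag{6}$$

Guess this pair, and let $C'$ extend $C$ accordingly.

The two covers agree on committed vertices, and every neighbor of $A^\circ$ is committed or lies in $A^\circ$. Summing over the edges at $A^\circ$ therefore gives

$$\sum_{v\in A^\circ}(x'_v-x_v)\,b_{y^*}(v)\le y^*\big(D(X')\setminus D(X)\big).$$

On $A^\circ$ we have $\theta\kappa=b_{y^*}-q^*$. So (6) implies $\sum_{v\in A^\circ}(x'_v-x_v)\kappa_v\le2\delta M$. Since $|\psi_v(\sigma,t)+\lambda\sigma\kappa_v|\le2\lambda|t|$, we obtain

$$\Psi_I(X',y^*)\ge\Psi_I(X,y^*)-6\lambda\delta M.\tag{7}$$

Let $V_1$ consist of all vertices with $s<0$, together with the components of $H-S$ containing such a vertex. Let $V_2$ be the rest. Because $S$ is fine, $\{s<0\}\subseteq V_1\subseteq\{s<1\}$. Each side contains at least $|A|/512$ active vertices, and no edge joins $V_1\setminus S$ to $V_2\setminus S$.

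Define

$$O_1=(V_1\setminus S)\cup\{v\notin\Gamma:s(v)\le-2\},\qquad O_2=(V_2\setminus S)\cup\{v\notin\Gamma:s(v)\ge2\}.$$

We have $O_i\subseteq V_i\setminus\Gamma$. By Property 1 of Lemma 11, no edge joins $O_1$ to $O_2$. Choose a partition $E=E_1\,\dot\cup\,E_2$ in which $E_i$ contains all edges at $O_i$.

### 4.3 A short list of tests

Define two sets of *ports*,

$$\Pi_1=\Gamma\cup\{v:-6\le s(v)\le-5\},\qquad\Pi_2=\Gamma\cup\{v:5\le s(v)\le6\},$$

and let $\Pi=\Pi_1\cup\Pi_2$. Every component of $H-\Pi$ is of one of three kinds. A *left* component has $s<-6$ and lies in $O_1$. A *right* component has $s>6$ and lies in $O_2$. A *middle* component has $|s|<5$ and lies in $U$.

For each $i\in\{1,2\}$ and each $(S',Y)\in\mathcal L(\emptyset)$ we create a test. Let $W$ be the union of the components of $H-S'$ that meet $\Pi_i$. Since $S'$ is fine,

$$W\subseteq U\cap O_i.\tag{8}$$

Extend the assignment $Y$ from $S'$ to $W$ so that all edges at $W$ are covered and $\sum_{v\in W}z_va_v$ is minimum. This is again a bipartite vertex cover problem, and we break ties by a fixed rule. The result determines a vector $z\in\{\pm\frac12\}^{\Pi_i}$, and we call $(i,z)$ a *test*. The list $\mathcal T$ of all tests is short.

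### 4.4 Proposals and their corrections

A *proposal* is a triple $(f,r^1,r^2)$ such that $f$ is a weighting, each $r^i$ is supported on $\Pi_i$ and has norm at most $3M$, and

$$b_f=b_c+r^1+r^2.$$

The proposals form a polytope that the algorithm knows. It contains $(c,0,0)$.

Given a proposal, apply Lemma 5 to $f$, $y$ and $\Pi$. Outside $\Pi$ we have $b_y-b_f=b_y-b_c$, so the middle components contribute nothing. Let $g^1$ and $g^2$ be the sums of the $g_Q$ over the left and right components, respectively. Define the *corrections*

$$\eta^i=b_{g^i}-(b_y-b_c)|_{V_i}.$$

By Lemma 5 and (5), each $\eta^i$ is supported on $\Pi_i$ and has norm at most $3M$. The vector $g^i$ is supported on $E_i$, and $f|_{E_i}+g^i\ge0$.

The key observation is that the corrections themselves define another proposal:

$$(y-g^1-g^2,\ -\eta^1,\ -\eta^2)\ \text{ is a proposal.}\tag{9}$$

Indeed, its first entry lies between $f$ and $y$ on every edge, and its load is $b_c-\eta^1-\eta^2$.

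Take any distribution on $\mathcal T$, and choose a proposal minimizing $\mathbb E_{(i,z)}\langle z,r^i\rangle$. Comparing it with the proposal (9) built from its own corrections shows that

$$\mathbb E_{(i,z)}\langle z,r^i+\eta^i\rangle\le0.\tag{10}$$

The algorithm can compute this minimizing proposal without knowing $y$.

The corrections are unknown, but we can guess sparse approximations, as in [4]. Each $\eta^i$ is a convex combination of unit vectors multiplied by $\pm3M$. By Hoeffding's inequality and a union bound, some average $\hat\eta^i$ of $O(\delta^{-2}\log|\mathcal T|)$ such vectors satisfies

$$|\langle z,\hat\eta^i-\eta^i\rangle|\le\delta M\quad\text{for all }(i,z)\in\mathcal T.$$

We use the following guarantee of the multiplicative weights method [5]. Suppose $N$ experts receive payoffs in $[-K,K]$ in every round. The method computes each round's distribution from the earlier payoffs. After $O(\beta^{-2}\log N)$ rounds, the average payoff of every expert exceeds the average expected payoff by at most $\beta K$.

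Our experts are the tests. In each round we compute a minimizing proposal for the current distribution and guess $\hat\eta^1,\hat\eta^2$. Test $(i,z)$ receives the payoff $\langle z,r^i+\hat\eta^i\rangle\in[-3M,3M]$. By (10), the expected payoff is at most $\delta M$.

Run $O(\delta^{-2}\log|\mathcal T|)$ rounds, with $\beta=\delta/3$. From now on, let $f,r^i,g^i,\eta^i$ denote the averages over these rounds, and put $m^i=r^i+\eta^i$. Then

$$\|m^i\|\le6M,\qquad\langle z,m^i\rangle\le3\delta M\quad\text{for all }(i,z)\in\mathcal T.\tag{11}$$

All guesses together take $\mathrm{poly}(h,\log n,1/\delta)$ bits, and they determine $f,r^1,r^2$.

### 4.5 The new targets

The algorithm sets

$$\tilde a^i=b_{f|_{E_i}}-r^i+(a-b_c)|_{V_i},\qquad a^i=(1-2\delta)\,\tilde a^i+\delta a.$$

Since $(f,r^1,r^2)$ is a proposal, $\tilde a^1+\tilde a^2=a$, and hence $a^1+a^2=a$. This completes the split. The list of all splits obtained in this way is short, and computing it is fast.

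The set $O_i$ avoids $\Pi_{3-i}$, and all edges at $O_i$ belong to $E_i$. Hence $\tilde a^i=a$ on $O_i$, and

$$a^i=(1-\delta)a\quad\text{on }O_i.\tag{12}$$

The uncommitted active vertices of $I_i$ form the set $(A^\circ\cap V_i)\setminus S\subseteq O_i$, and their uncommitted neighbors lie in the same set. So both parts are $(1-\delta)\theta$-regular.

It remains to find weightings whose loads are close to $b^i:=a^i+q|_{V_i}$.

**Claim.** *Every cover $Z$ satisfies $\langle z,b^i\rangle\ge-7\delta M$.*

*Proof.* The weighting $f|_{E_i}+g^i$ has load $\tilde a^i+q|_{V_i}+m^i$. Consequently, the weighting

$$\hat y^i=(1-2\delta)(f|_{E_i}+g^i)+\delta y$$

has load $b^i+\rho^i$, where $\rho^i=(1-2\delta)m^i+\delta(q-2q|_{V_i})$. By (5) and (11), $\|\rho^i\|\le6M$. By (1), every cover $Z$ satisfies

$$\langle z,b^i\rangle=\hat y^i(D(Z))-\langle z,\rho^i\rangle.\tag{13}$$

We may assume $\langle z,b^i\rangle<0$. Then $\delta\,y(D(Z))\le\hat y^i(D(Z))\le3M$. Thus $\langle z,b_c\rangle\le3M/\delta+3M/2\le R$, so $Z$ is light.

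The load of $\hat y^1+\hat y^2$ is $b_y+\rho^1+\rho^2$, which is within $15M\le R$ of $b_c$. Apply Lemma 11 to $Z$, this weighting and $\rho^i$, with the empty commitment. We get a cover $Z'$ and a pair $(S',Z'\cap S')\in\mathcal L(\emptyset)$. By (2) and (13),

$$\langle z',b^i\rangle\le\langle z,b^i\rangle+\delta M.$$

Let $W$ be the set used for this pair in Section 4.3. Replace $Z'$ on $W$ by the assignment computed there. All neighbors of $W$ outside $W$ lie in $S'$, so the result is a cover $Z''$. By (8) and (12), $b^i=(1-\delta)a+q$ on $W$. The replacement minimizes the contribution of $a$, so

$$\langle z'',b^i\rangle\le\langle z',b^i\rangle+\|q|_U\|\le\langle z',b^i\rangle+2\delta M.$$

The restriction of $z''$ to $\Pi_i$ is a test, and $m^i$ is supported on $\Pi_i$. By (5) and (11), $\langle z'',\rho^i\rangle\le4\delta M$. Now (13) gives $\langle z'',b^i\rangle\ge-4\delta M$, which proves the claim. ∎

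By Lemma 4 there are weightings $y^i$ with $\|b_{y^i}-b^i\|\le14\delta M$. Take $(X',y^i)$ as the solution of $I_i$. By (5), its excess is within $18\delta M$ of $q^*|_{V_i}$.

The Lipschitz bound and (7) show that the total value is at least

$$\Psi_I(X',y^*)-72\lambda\delta M\ge\Psi_I(X,y^*)-78\lambda\delta M.$$

The two excesses have total norm at most $\|q^*\|+36\delta M$. Finally, (1) and (6) give

$$y^1(D(X'))+y^2(D(X'))\le y^*(D(X'))+18\delta M\le y^*(D(X))+19\delta M.$$

The total mass thus grows by at most $55\delta M$. This proves Lemma 8. ∎

## 5 The approximation scheme

*Proof of Theorem 1.* If $\Delta=0$, then $\mathrm{opt}=0$ by Part 2 of Lemma 6. Otherwise put

$$\tau=\lceil512\ln n\rceil,\qquad1/\delta=\lceil560\,\tau(1+\ln n)/\varepsilon^2\rceil.$$

We solve the initial instance recursively.

If there is only one active vertex, we try both choices for it, subject to the commitment. For each choice that extends to a cover, a linear program finds the best $y$. This program is bounded, because the load of a vertex is at most the total load of the other vertices.

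Otherwise we apply Lemma 8 for every $M=2^j\Delta/n\le6\Delta$ with $j\ge0$. We solve both parts of every listed split and join their solutions by Lemma 7. We return the best result, or an arbitrary solution if all lists are empty.

**Running time.** Each split reduces the number of active vertices by a factor of at most $511/512$. So the recursion has depth at most $\tau$ and makes $2^{\mathrm{poly}(h,\log n,1/\varepsilon)}$ calls. We take $c$ and the proposals to be basic solutions of linear programs whose constraint matrices have entries $0,\pm1$. Each level then adds only $\mathrm{poly}(n,h,1/\varepsilon)$ bits to the targets.

**Approximation.** Start from the solution in Part 2 of Lemma 6, which has value $\mathrm{opt}$ and mass at most $2\Delta$. For a solution of mass $m$, use the least candidate $M\ge m$, so that $M\le2m+\Delta/n$. Then follow the split and the two solutions promised by Lemma 8.

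At every level the active sets are nonempty and disjoint, so there are at most $n$ instances. As long as their total mass is at most $3\Delta$, their values of $M$ add up to at most $7\Delta$. The level then adds at most $560\delta\Delta$ to the mass and loses at most $560\lambda\delta\Delta$ in value.

By the choice of $\delta$, the total mass stays at most $3\Delta$ throughout, and $(1-\delta)^\tau\ge\frac12$. Hence Lemma 8 applies at every level. By Part 3 of Lemma 6, the total loss is at most

$$560\lambda\delta\tau\Delta\le\frac{\varepsilon\Delta}{1+\ln n}\le\varepsilon\,\mathrm{opt}.$$

The base cases are solved exactly, and joining loses nothing. The algorithm therefore finds a solution of value at least $(1-\varepsilon)\,\mathrm{opt}$. Part 1 of Lemma 6 turns it into prices of revenue at least $(1-\varepsilon)^2\,\mathrm{opt}$. Running the algorithm with $\varepsilon/2$ proves the theorem. ∎

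## 6 NP-hardness on planar bipartite graphs

*Proof of Theorem 2.* We reduce from minimum vertex cover in planar graphs [14]. Let $K$ be planar with $n'$ vertices, $m'$ edges and vertex cover number $k$.

Create a priceable vertex $\pi_v$ for each vertex $v$ of $K$. For each edge $e=uv$, create a path $\alpha_e\beta_e\pi_e$ in which only $\pi_e$ is priceable, and join $\alpha_e$ to $\pi_u$ and $\pi_v$. Attach a fixed-price leaf to every priceable vertex, and set all fixed weights to 1. The resulting graph is planar and bipartite. We show that $\mathrm{opt}=n'+2m'-k$.

Given a minimum cover $Y$ of $K$, price $\pi_v$ at $\infty$ for $v\in Y$ and at 1 otherwise. Price every $\pi_e$ at 2. The follower must buy all $\alpha_e$. The remaining edges form disjoint stars whose centers cost as much as their leaves. So the revenue is $n'-k+2m'$.

Conversely, fix any prices and the follower's cover $X$. Put $Y=\{v:\pi_v\notin X\}$, and let $j$ be the number of unsold vertices $\pi_e$.

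The follower could drop all sold $\pi_v$, buy their leaves and all missing $\alpha_e$, and drop $\beta_e$ wherever $\pi_e\in X$. If $\alpha_e\notin X$, then $\beta_e\in X$, so this adds at most $n'-|Y|+j$ to the fixed cost. Hence the vertices $\pi_v$ earn at most $n'-|Y|+j$ in total.

A sold $\pi_e$ earns at most 2. If $Y$ misses both ends of $e$, it earns at most 1, because the follower could replace $X\cap\{\alpha_e,\beta_e,\pi_e\}$ by $\beta_e$ and the leaf of $\pi_e$. If $Y$ leaves $u$ edges uncovered, the total revenue is therefore at most $n'+2m'-|Y|-u\le n'+2m'-k$. ∎

## 7 Conclusion

Once a small loss is allowed, split and join no longer needs small separators. It is enough that nearly optimal covers can be given a short description on the separator. The same property then yields a short description of how to divide the weights. This determines which minor-closed classes admit a quasi-polynomial approximation scheme on their bipartite members, assuming NP has no quasi-polynomial algorithms.

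Whether a polynomial-time scheme exists remains open, even for planar bipartite graphs. Our recursion has logarithmic depth and guesses polylogarithmically many bits at each level, so reaching polynomial time seems to require a different approach. The argument behind (9) uses only flow decomposition, and it may be useful for other followers whose dual problem is a flow problem.

## 8 Use of AI

This paper, including its proofs, was produced by an AI system (Claude). The proofs have not been refereed or formally verified.

## References

1. I. Abraham, C. Gavoille. Object location using path separators. *PODC*, 2006.
2. I. Abraham, C. Gavoille, A. Gupta, O. Neiman, K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *STOC*, 2014.
3. N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3, 1990.
4. I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199, 1994.
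5. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8, 2012.
6. M. Baïou, F. Barahona. Stackelberg bipartite vertex cover and the preflow algorithm. *Algorithmica* 74, 2016.
7. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.
8. P. Briest, M. Hoefer, P. Krysta. Stackelberg network pricing games. *Algorithmica* 62, 2012.
9. J. Cardinal, E. D. Demaine, S. Fiorini, G. Joret, S. Langerman, I. Newman, O. Weimann. The Stackelberg minimum spanning tree game. *Algorithmica* 59, 2011.
10. J. Cardinal, E. D. Demaine, S. Fiorini, G. Joret, I. Newman, O. Weimann. The Stackelberg minimum spanning tree game on planar and bounded-treewidth graphs. arXiv:0909.3221.
11. P. Chalermsook, S. Kintali, R. Lipton, D. Nanongkai. Graph pricing problem on bounded treewidth, bounded genus and k-partite graphs. arXiv:1203.1940.
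12. S. Chawla, J. Hartline, R. Kleinberg. Algorithmic pricing via virtual valuations. *EC*, 2007.
13. K. Eickhoff, L. Kauther, B. Peis. Stackelberg vertex cover on a path. *SAGT*, 2023.
14. M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.
15. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
16. C. Grüne, D. Henke, E. Rotenberg, L. Wulf. The complexity of Stackelberg pricing games. arXiv:2511.05700.
17. K. Jungnitsch, B. Peis, M. Schröder. Stackelberg max closure with multiple followers. *Math. Oper. Res.* 47, 2022.
18. M. Labbé, P. Marcotte, G. Savard. A bilevel model of taxation and its application to optimal highway pricing. *Management Science* 44, 1998.
19. T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.
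20. C. H. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *J. ACM* 55, 2008.
21. D. Scheder, J. Tantow. Solving Stackelberg Vertex Cover on trees using split and join. arXiv:2607.16078, 2026.
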